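\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}

\title{Writing on a Dirty Paper against a Jammer:\\ A Proof by Exchanging Signal and Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the saddle point theorem of Budkuley, Dey and Prabhakaran. A user and a jammer, both limited in expected power, play a mutual information game over an AWGN channel whose additive white Gaussian state they know non-causally. The jammer does not observe the user's signal. The theorem states that dirty paper coding and state-independent white Gaussian jamming are in equilibrium. We show that the jammer's problem reduces to the user's problem with signal and noise exchanged, at the same signal-to-noise ratio. One elementary entropy bound therefore gives both equilibrium conditions, for every block length and without using Costa's theorem. It also shows that revealing the state to the decoder does not change the value of the game.
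\end{abstract}

\section{Introduction}
We revisit dirty paper coding (DPC) over a channel that is being jammed. Costa~\cite{costa} showed that additive Gaussian interference costs nothing in capacity on an AWGN channel if the transmitter knows it in advance. Budkuley, Dey and Prabhakaran~\cite{bdp} added a jammer who also knows the interference, and let the two parties play a zero sum game over the Gelfand--Pinsker rate~\cite{gp}. They proved that DPC and white Gaussian jamming form a Nash equilibrium, so that the jammer gains nothing from its knowledge.

The proof in~\cite{bdp} treats the two players by different methods. For the jammer, it bounds the determinant of an error covariance matrix by the Hadamard and AM--GM inequalities. It then introduces a Gaussian comparison jammer and shows that, for this jammer, the error is independent of the channel output. For the user, and for the value of the game, it invokes Costa's theorem. A separate argument in five claims solves the game in which the decoder also knows the state.

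The role of Gaussian noise as the worst additive noise has a long history; see~\cite{dc}. For DPC, Cohen and Lapidoth~\cite{cl} treated noise that is independent of the state. The work closest to ours is that of Bergel, Yellin and Shamai~\cite{bys}, who allow the noise to depend on the state. They subtract a multiple of the output from the auxiliary variable, bound the entropy of the residual through its variance, and minimize that variance. Their calculation gives the single-letter form of the jammer's half of the theorem. The same subtraction underlies lattice precoding~\cite{zse}, and Forney~\cite{forney} explains its geometry by a pair of similar right triangles. The randomized coding capacity of the jammed channel was later found in~\cite{bdp-itw,bdp-avc}.

In this paper, we obtain the jammer's half from the bound that gives the user's half. Let $\vec X$ be the user's signal, $\vec V$ the sum of jamming and noise, and $\rho$ the ratio of their power budgets. Against Gaussian jamming, the user is limited by the AWGN channel $\vec X\mapsto \vec V+\vec X$, whose signal-to-noise ratio is at most $\rho$. Against DPC, the jammer turns out to be limited by the channel $\vec V\mapsto\vec X-\rho\vec V$. This is again an AWGN channel, in which \emph{the user's Gaussian signal is the noise}, and its signal-to-noise ratio is at most $\rho^2\cdot\rho^{-1}=\rho$. The proof thus needs no covariance matrix, no optimization, no comparison jammer and no evaluation of Costa's rate.

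The subtraction just described is borrowed from the works above, the entropy bound is Shannon's~\cite{shannon}, and revealing the state to the decoder is a standard step, also taken in~\cite{bdp}. Each is proved below where it is used. Our contribution is the exchange of roles that lets one bound serve both players. We use the word capacity in the game-theoretic sense of~\cite{bdp}.

\begin{definition}[Capacity]\label{def:capacity}
The \textbf{capacity} of a jammed channel is the utility per channel use at a Nash equilibrium of the associated zero sum game.
\end{definition}

Section~\ref{sec:model} sets up the channel and the game, and Section~\ref{sec:main} states the theorem. The proof is in Section~\ref{sec:analysis}, and Section~\ref{sec:conclusion} concludes.

\section{System Model and Problem Description}\label{sec:model}
\subsection{The Dirty Paper Channel with an Additive Jammer}
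Fix a block length $n\geq 1$ and constants $P_U>0$, $P_J\geq 0$ and $\sigma^2>0$. Boldface letters denote random vectors in $\mathbb{R}^n$. The decoder receives
\begin{equation*}
\vec Y=\vec X+\vec S+\vec J+\vec Z,
\end{equation*}
where $\vec S\sim\mathcal N(0,\sigma_S^2I_n)$ is the state and $\vec Z\sim\mathcal N(0,\sigma^2I_n)$ is the noise. The user's input $\vec X$ and the jammer's input $\vec J$ may depend on the whole of $\vec S$, and they satisfy
\begin{equation}\label{eq:power}
\E\|\vec X\|^2\leq nP_U,\qquad \E\|\vec J\|^2\leq nP_J.
\end{equation}
The constraints hold in expectation, as in the game analysis of~\cite{bdp}; i.i.d.\ Gaussian strategies would not be feasible otherwise. Throughout, we write
\begin{equation*}
\vec V=\vec J+\vec Z,\qquad N=P_J+\sigma^2,\qquad \rho=\frac{P_U}{N},\qquad C=\frac12\log(1+\rho).
\end{equation*}

\subsection{The Costa Game Setup}
A user strategy is a conditional law $p$ of $(U,\vec X)$ given $\vec S$, where the auxiliary variable $U$ has an arbitrary alphabet. A jamming strategy is a conditional law $q$ of $\vec J$ given $\vec S$. A strategy is \emph{feasible} if it obeys~\eqref{eq:power}. It need not be memoryless, have zero mean or have a density. Given $\vec S$, the pair $(U,\vec X)$ is independent of $\vec J$. The noise $\vec Z$ is independent of $(U,\vec X,\vec S,\vec J)$, and hence every feasible $q$ gives
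\begin{equation}\label{eq:V}
\E\|\vec V\|^2=\E\|\vec J\|^2+n\sigma^2\leq nN.
\end{equation}

In the \emph{Costa game}, the user maximizes and the jammer minimizes
\begin{equation*}
R(p,q)=I(U;\vec Y)-I(U;\vec S).
\end{equation*}
Since $I(U;\vec Y)\leq I(\vec X+\vec S+\vec J;\vec Y)=h(\vec Y)-h(\vec Z)<\infty$, this utility is well defined in $[-\infty,\infty)$. A feasible pair $(p^*,q^*)$ is a \emph{Nash equilibrium} if $R(p,q^*)\leq R(p^*,q^*)\leq R(p^*,q)$ for all feasible $p$ and $q$.

\section{The Main Result}\label{sec:main}
The \emph{DPC strategy} $p^*$ draws $\vec X\sim\mathcal N(0,P_UI_n)$ independently of $\vec S$ and takes as auxiliary variable
\begin{equation*}
\vec U=\vec X+\alpha\vec S,\qquad \alpha=\frac{P_U}{P_U+P_J+\sigma^2}=\frac{\rho}{1+\rho}.
\end{equation*}
The \emph{white Gaussian jamming strategy} $q^*$ draws $\vec J\sim\mathcal N(0,P_JI_n)$ independently of $\vec S$. Both are feasible. The next two statements are Theorem~2 and Corollary~3 of~\cite{bdp}.

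\begin{theorem}\label{thm:main}
For every $n\geq1$, the pair $(p^*,q^*)$ is a Nash equilibrium of the Costa game under the constraints~\eqref{eq:power}, and $R(p^*,q^*)=nC$.
\end{theorem}

\begin{corollary}\label{cor:capacity}
In the sense of Definition~\ref{def:capacity}, the channel of Section~\ref{sec:model} has capacity
\begin{equation*}
C=\frac12\log\left(1+\frac{P_U}{P_J+\sigma^2}\right).
\end{equation*}
\end{corollary}

\section{The Saddle Point Analysis}\label{sec:analysis}
We begin with Shannon's bound on the output entropy of an AWGN channel. It will be applied once for each player.

\begin{lemma}\label{lem:awgn}
Let $\vec G\sim\mathcal N(0,tI_n)$ with $t>0$, and let $\vec A$ be independent of $\vec G$ with $\E\|\vec A\|^2\leq\rho\,\E\|\vec G\|^2$. Then
\begin{equation*}
h(\vec G+\vec A)-h(\vec G)\leq nC.
\end{equation*}
\end{lemma}
\begin{proof}
Let $f$ be the density of $\vec G'=\sqrt{1+\rho}\,\vec G$. Then
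\begin{equation*}
h(\vec G+\vec A)\stackrel{(a)}{\leq}\E[-\log f(\vec G+\vec A)]\stackrel{(b)}{\leq}\E[-\log f(\vec G')]=h(\vec G')=h(\vec G)+nC.
\end{equation*}
Here, $(a)$ is the non-negativity of relative entropy. Step $(b)$ holds because $-\log f(y)$ is an increasing affine function of $\|y\|^2$, and $\E\|\vec G+\vec A\|^2=\E\|\vec G\|^2+\E\|\vec A\|^2\leq\E\|\vec G'\|^2$.
\end{proof}

\subsection{The Side Information (SI) Game}
If the decoder also knows the state, the utility becomes $R_{SI}(p,q)=I(\vec X;\vec Y|\vec S)$, in which $U$ plays no part. This is the \emph{SI game} of~\cite{bdp}. For every feasible pair,
\begin{equation}\label{eq:order}
R(p,q)\leq I(U;\vec Y|\vec S)\leq R_{SI}(p,q).
\end{equation}
The first inequality is trivial if $I(U;\vec S)=\infty$, and otherwise follows from $I(U;\vec Y)\leq I(U;\vec S)+I(U;\vec Y|\vec S)$. The second is data processing along $U-(\vec X,\vec S)-\vec Y$. It therefore suffices to bound the user in the SI game.

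\begin{lemma}\label{lem:user}
For every feasible user strategy $p$, we have $R_{SI}(p,q^*)\leq nC$.
\end{lemma}
\begin{proof}
Under $q^*$, the vector $\vec V\sim\mathcal N(0,NI_n)$ is independent of $(\vec X,\vec S)$, and $\E\|\vec X\|^2\leq nP_U=\rho\,\E\|\vec V\|^2$. Dropping the conditioning and applying Lemma~\ref{lem:awgn} with $(\vec G,\vec A)=(\vec V,\vec X)$, we get
\begin{equation*}
R_{SI}(p,q^*)=h(\vec V+\vec X|\vec S)-h(\vec V)\leq h(\vec V+\vec X)-h(\vec V)\leq nC.\qedhere
\end{equation*}
\end{proof}

\subsection{The Costa Game}
We now exchange the roles of $\vec X$ and $\vec V$.

\begin{lemma}\label{lem:jammer}
For every feasible jamming strategy $q$, we have $R(p^*,q)\geq nC$.
\end{lemma}
\begin{proof}
Under $p^*$, the law of $\vec X$ given $(\vec S,\vec J,\vec Z)$ is always $\mathcal N(0,P_UI_n)$, so $\vec X$ is independent of $\vec V$. By~\eqref{eq:V}, $\E\|\rho\vec V\|^2\leq\rho^2nN=\rho\,\E\|\vec X\|^2$. Since $(1+\rho)\alpha=\rho$, the state cancels in
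\begin{equation}\label{eq:exchange}
(1+\rho)\vec U-\rho\vec Y=\vec X-\rho\vec V.
\end{equation}
As $h(\vec U)$ is finite, we may write
\begin{IEEEeqnarray*}{rCl}
R(p^*,q)&=&h(\vec U|\vec S)-h(\vec U|\vec Y)\\
&\stackrel{(a)}{=}&h(\vec X)-h(\vec X-\rho\vec V|\vec Y)+n\log(1+\rho)\\
&\stackrel{(b)}{\geq}&2nC-\bigl[h(\vec X-\rho\vec V)-h(\vec X)\bigr]\\
&\stackrel{(c)}{\geq}&nC.
\end{IEEEeqnarray*}
Here, $(a)$ uses $h(\vec U|\vec S)=h(\vec X)$ and~\eqref{eq:exchange}: scaling by $1+\rho$ adds $n\log(1+\rho)$ to the entropy, and subtracting $\rho\vec Y$ has no effect given $\vec Y$. In $(b)$ we drop the conditioning, and $(c)$ is Lemma~\ref{lem:awgn} with $(\vec G,\vec A)=(\vec X,-\rho\vec V)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:capacity}]
By~\eqref{eq:order} and Lemmas~\ref{lem:user} and~\ref{lem:jammer}, all feasible $p$ and $q$ satisfy
\begin{equation}\label{eq:chain}
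R(p,q^*)\leq R_{SI}(p,q^*)\leq nC\leq R(p^*,q)\leq R_{SI}(p^*,q).
\end{equation}
Taking $(p,q)=(p^*,q^*)$ forces $R(p^*,q^*)=R_{SI}(p^*,q^*)=nC$. Hence~\eqref{eq:chain} contains both equilibrium conditions for $R$, and the equilibrium utility per channel use is $C$.
\end{proof}

The chain~\eqref{eq:chain} contains both equilibrium conditions for $R_{SI}$ as well. We have therefore also proved Lemma~6 and Corollary~7 of~\cite{bdp}.

\begin{corollary}
Under the constraints~\eqref{eq:power}, i.i.d.\ $\mathcal N(0,P_U)$ signaling and i.i.d.\ $\mathcal N(0,P_J)$ jamming, both independent of the state, form a Nash equilibrium of the SI game. The capacity thus remains $C$ when the decoder knows the state.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}
We solved the Costa game and the SI game, under expected power constraints, by two applications of one entropy bound. Against Gaussian jamming, the utility is at most the mutual information $I(\vec X;\vec V+\vec X)$. Against DPC, it is at least $2nC-I(\vec V;\vec X-\rho\vec V)$. Both mutual informations are taken across AWGN channels with signal-to-noise ratio at most $\rho$, so neither exceeds $nC$. The equilibrium, its value and the equality of the two capacities all follow from this.

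\end{document}
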